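# The Price of Noiseless Personalization under Joint Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. [1] proposed a variant of DP-SGD for learning across data owners, in which the shared parameters receive noise and the personalized parameters do not. We show that it is not jointly differentially private at the stated noise level, and we determine the noise it needs. Suppose there are $n$ owners with $r$ users each, the algorithm takes $T$ steps of size $\eta$, and $\tau=H\eta T/n$ for an $H$-smooth loss. The usual DP-SGD noise must be multiplied by $\Theta(\sqrt n\,\Gamma)$. Up to a cap of $r$, the factor $\Gamma$ is $\sqrt{1+\tau}$ for jointly convex losses, $1+\tau$ for losses convex in the personalized parameters, and $e^{\Theta(\tau)}$ for general smooth losses. For non-smooth convex losses $\Gamma=r$, and no private tuning has excess loss decaying faster than $1/\sqrt{\log r}$. For full-batch training with strongly convex personalization we find the exact constants.

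## 1 Introduction

When several data owners train models together, each may use its own users' data freely but must protect those users from the other owners. Joint differential privacy (joint-DP) [2] formalizes this requirement. It suggests a natural algorithm: run SGD, add noise to the parameters that everyone sees, and leave each owner's personalized parameters noiseless.

Huang et al. [1] study this algorithm for stochastic convex optimization and calibrate its noise by the standard accounting for DP-SGD [3]. That accounting requires each gradient to be evaluated at a point computed from earlier private releases. Noiseless personalized parameters violate this requirement. Once a user has moved them, that user influences the gradients of every other user of the same owner. In this work we determine the cost of this influence.

### 1.1 Our Contributions

**Problem setting.** We use the model of [1]. There are $n\ge2$ owners. Owner $j$ holds $m$ records drawn i.i.d. from $\mathcal P_j$ and split equally among $r\ge2$ users. It has personalized parameters $x_j\in\mathcal X\subset\mathbb R^k$, and all owners share $u\in\mathcal U\subset\mathbb R^\ell$. The domains have diameters $D_{\mathcal X}$ and $D_{\mathcal U}$. For an $L$-Lipschitz loss $h$, the population loss is $\frac1n\sum_j\mathbb E_{z\sim\mathcal P_j}h(x_j,u,z)$.

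**The noise level in question.** Theorem 3.1 of [1] asserts that their algorithm is $(\varepsilon,\delta)$ joint-DP on all convex losses at noise level
$$\sigma_0=\frac{L\sqrt{T\log(1/\delta)}}{\varepsilon rn},$$
with $\delta$ replaced by $O(\delta r/m)$ when users hold several records.

**Our Theoretical Results.** Our main result gives matching upper and lower bounds on the noise. It also covers losses that are $\lambda$-strongly convex in $x$, where $\lambda=0$ means convex. Put $\tau=H\min\{\eta T/n,\,1/\lambda\}$.

**Theorem 1.1 (Required noise, Informal).** *For long enough runs, noise $\Theta(\sqrt n\,\Gamma\sigma_0)$ is necessary and sufficient for joint-DP on each of the following classes of $L$-Lipschitz losses.*

| Class | Assumptions | $\Gamma$ |
|---|---|---|
| (I) | $H$-smooth, jointly convex, $\lambda$-strongly convex in $x$ | $\min\{r,\sqrt{1+\tau}\}$ |
| (II) | $H$-smooth, $\lambda$-strongly convex in $x$ | $\min\{r,1+\tau\}$ |
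| (III) | $H$-smooth (set $\lambda=0$) | $\min\{r,e^{\Theta(\tau)}\}$ |
| (IV) | jointly convex (set $\lambda=0$) | $r$ |

Class (IV) is the class of [1]. There, protecting one user takes as much noise as protecting an owner's entire dataset. The formal statement is Theorem 3.1.

Retuning cannot restore the loss bound of [1]. Theorem 3.2 shows that every choice of $(\eta,T,\sigma)$ that is private on class (IV) has excess population loss
$$\Omega\Big(\frac{L\min\{D_{\mathcal X},D_{\mathcal U}\}}{\sqrt{\log r}}\min\{1,\sqrt{\ell/n}\}\Big).$$
When $r=m$ this decays only like $(\log m)^{-1/2}$, whereas the claimed bound decays like $m^{-1/2}$.

For full-batch training, Appendix A shows that the optimal time-uniform factors are exactly $\sqrt{H/\lambda}$ in class (I) and $H/\lambda$ in class (II).

**Techniques.** The upper bound treats the squared displacement that a user causes in $x_j$ as stored energy. Under joint convexity, a step that leaks this displacement into the shared gradient also spends energy, which gives the square root. The lower bounds use quadratic losses in two variables. The factor $\sqrt n$ arises because the other owners' final models can record the sampling schedule and the shared iterates.

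**A Concrete Attack.** Section 4 gives an elementary counterexample with the parameters of [1] and a loss built from the absolute value. Thresholding the final shared model reveals a record with probability tending to one.

### 1.2 Related Work

Jain et al. [4] and Bietti et al. [5] also leave local parameters noiseless. They protect a client's whole dataset, so the issue above does not arise. Liu et al. [6] protect records within silos but add noise to all local training.

Multiplying the SGD stability bounds of Hardt, Recht and Singer [7] by $H$ gives factors such as $1+\tau$. Sensitivities linear in the condition number likewise appear in private bilevel optimization [8]. We use the recursions of [7] for classes (II) and (III), and improve on them quadratically in class (I). The energy argument is in the spirit of dissipativity analyses of optimization methods [9].

With noise on all coordinates, hiding the iterates can improve privacy for smooth convex losses [10]. Cebere et al. [11] and Annamalai [12] give non-convex constructions that limit this improvement. We borrow from [12] the idea of making the final model record the run, which noiseless coordinates can do with a convex quadratic loss. Two-stage sampling of clients and records is studied in [13], and leakage through numerical state in mixed-precision training in [14]. We know of no earlier tight analysis of SGD with noiseless personalized coordinates.

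## 2 Preliminaries

**Definition 2.1 (Joint differential privacy).** Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. Let $\mathcal A_{-j}$ be the output of $\mathcal A$ without owner $j$'s personalized parameters. Then $\mathcal A$ is $(\varepsilon,\delta)$ joint-DP if $\mathcal A_{-j}(\mathcal S)\approx_{\varepsilon,\delta}\mathcal A_{-j}(\mathcal S')$ whenever $\mathcal S,\mathcal S'$ differ only in the records of one user of owner $j$.

**Instances.** An instance consists of compact convex domains, an initial point, and a loss whose gradient has norm at most $L$ on $\mathcal X\times\mathcal U$. For non-smooth losses we fix a measurable choice of subgradient. Convexity and smoothness are assumed on all of $\mathbb R^{k+\ell}$. We use the standard fact that a convex $H$-smooth function $f$ has a co-coercive gradient:
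$$\|\nabla f(v)-\nabla f(v')\|^2\le H\langle\nabla f(v)-\nabla f(v'),v-v'\rangle .$$

**Rényi divergence.** Let $\mathsf D_\alpha(P,Q)$ be the larger of the two Rényi divergences of order $\alpha>1$ between $P$ and $Q$. If $\mathsf D_\alpha(P,Q)+\frac{\log(1/\delta)}{\alpha-1}\le\varepsilon$, then $P\approx_{\varepsilon,\delta}Q$ [15]. The next lemma is standard [3, 16, 17].

**Lemma 2.2.** *Let $P,Q$ be laws of a finite sequence $(G_t)$, and let $\mu_t,d_t$ be functions of $G_{<t}$. Under $Q$, let $G_t\sim\mathcal N(\mu_t,\sigma^2I)$ given the past.*

*(a) Suppose $G_t\sim\mathcal N(\mu_t+d_t,\sigma^2I)$ under $P$, and $\sum_t\|d_t\|^2\le E$ for every sequence. Then $\mathsf D_\alpha(P,Q)\le\alpha E/(2\sigma^2)$, with equality if the sum always equals $E$.*

*(b) Suppose $G_t\sim(1-q)\mathcal N(\mu_t,\sigma^2I)+q\mathcal N(\mu_t+d_t,\sigma^2I)$ under $P$. Suppose $\|d_t\|\le\theta\sigma$ at $K$ fixed times and $d_t=0$ otherwise. For integers $\alpha\ge2$ with $4\alpha\theta^2\le1$, we have $\mathsf D_\alpha(P,Q)\le16\alpha Kq^2\theta^2$.*

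*Proof.* (a) The $\alpha$-th power of the likelihood ratio up to time $t$, multiplied by $\exp(-\alpha(\alpha-1)\sum_{s\le t}\|d_s\|^2/(2\sigma^2))$, is a $Q$-martingale of mean one. The other direction is symmetric.

(b) For one step, the binomial theorem bounds the $\alpha$-th moment of $dP/dQ$ by $\mathbb Ee^{\theta^2B(B-1)/2}$, where $B$ is a sum of $\alpha$ independent $\mathrm{Ber}(q)$ variables. Assign each variable to one of two groups by a fair coin. Averaged over the coins, the product of the two group sums is $B(B-1)/4$. By Jensen's inequality, with $B',B''$ independent $\mathrm{Bin}(\alpha,q)$, the moment is at most
$$\mathbb Ee^{2\theta^2B'B''}\le\mathbb Ee^{4\alpha q\theta^2B'}\le e^{8\alpha^2q^2\theta^2}.$$
Here we twice used $\mathbb Ee^{sB'}\le e^{2\alpha qs}$ for $0\le s\le1$. The moment in the reverse direction is no larger [16, Section 3.1]. Multiply over the $K$ steps. ∎

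## 3 $(\varepsilon,\delta)$ Joint-DP with Noiseless Personalization

We first recall the algorithm of [1], leaving its noise level free.

> **Algorithm 1:** $\mathcal A_{\mathsf{NSGD}}(\eta,T,\sigma)$, with $\eta,\sigma>0$
>
> For $t=0,\dots,T-1$:
> 1. Draw a uniform owner $j_t$ and a uniform record $z$ of that owner.
> 2. Let $G_t=\nabla_uh(x_{j_t}^t,u^t,z)+b_t$, where $b_t\sim\mathcal N(0,\sigma^2I_\ell)$.
> 3. Set $u^{t+1}=\Pi_{\mathcal U}(u^t-\eta G_t)$ and $x_{j_t}^{t+1}=\Pi_{\mathcal X}(x_{j_t}^t-\eta\nabla_xh(x_{j_t}^t,u^t,z))$. Keep the other $x_j$ fixed.
>
> Return $(\bar x,\bar u)=\frac1T\sum_{t=0}^{T-1}(x^t,u^t)$.

Write
$$N=T/n,\qquad M=\min\{N,1/(\eta\lambda)\},\qquad\tau=H\eta M,\qquad\Lambda=\log(1/\delta).$$
Thus $\sqrt n\,\sigma_0=L\sqrt{N\Lambda}/(\varepsilon r)$. In class (III), $\Gamma$ means $\min\{r,e^{3\tau}\}$ in upper bounds and $\min\{r,e^{\tau/50}\}$ in lower bounds. In class (IV), conditions involving $H$ are omitted.

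**Theorem 3.1 (Required noise).** *There are absolute constants $c,C>0$ with the following property. Assume*
$$0<\varepsilon\le10,\quad0<\delta\le\min\{\tfrac14,\varepsilon^2\},\quad0\le\lambda\le H/4,\quad\eta H\le1,$$
$$N\ge Cr^2,\qquad M\ge Cr\log(T/\delta).$$
*Then for each of the classes (I)–(IV):*

*(a) If $\sigma\ge C\sqrt n\,\Gamma\sigma_0$, Algorithm 1 is $(\varepsilon,\delta)$ joint-DP on every instance in the class, even if all $j_t$ and $G_t$ are published.*

*(b) If $\sigma\le c\sqrt n\,\Gamma\sigma_0$, the class contains an instance with $k=\ell=1$ and quadratic losses on which the final output is not $(\varepsilon,\delta)$ joint-DP.*

For $\lambda=0$, the choice $T=\Theta(m^2n^2)$ of [1] meets the conditions on $N$ and $M$ once $n$ and $mn/\Lambda$ are large enough. The next theorem puts no conditions on $T$ or $\eta$.

**Theorem 3.2 (Every private tuning is inaccurate).** *Let $k,\ell\ge2$, $\varepsilon\le10$ and $\delta\le1/(8r)$. Suppose $\mathcal A_{\mathsf{NSGD}}(\eta,T,\sigma)$ is $(\varepsilon,\delta)$ joint-DP on all class (IV) instances with dimensions $k,\ell$ and diameters $D_{\mathcal X},D_{\mathcal U}$. Then for one such instance, and distributions whose minimizers share the same $u^*$, its expected excess population loss is*
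$$\Omega\Big(\frac{L\min\{D_{\mathcal X},D_{\mathcal U}\}}{\sqrt{\log r}}\min\{1,\sqrt{\ell/n}\}\Big).$$

In the proofs, $\mathcal S$ and $\mathcal S'$ differ in the first user of owner 1. We call the times $t_1<t_2<\cdots$ with $j_t=1$ *local steps*. Let $I_p\sim\mathrm{Ber}(1/r)$ indicate that local step $p$ samples this user, an event we call a *hit*.

### 3.1 Upper Bound by an Energy Inequality

Generate the record $z_p$ of local step $p$ as follows. Draw a uniform record of the first user and a uniform record $\hat z_p$ of the remaining users. Let $z_p$ be the former if $I_p=1$ and the latter otherwise.

Condition on the schedule $(j_t)$ and on all these record indices, together with those of the other owners, leaving $I=(I_p)$ random. Except with probability $e^{-N/3}$ there are at most $2N$ local steps, and we assume this for now.

The transcript $G=(G_t)$ determines every $u^t$ and every $x_j^t$ with $j\ne1$, so it determines $\mathcal A_{-1}$. Put $u_p=u^{t_p}$. For any value of $G$, define two sequences starting from $y_1=\hat y_1=x_1^0$:
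$$y_{p+1}=\Pi_{\mathcal X}\big(y_p-\eta\nabla_xh(y_p,u_p,z_p)\big),\qquad
\hat y_{p+1}=\Pi_{\mathcal X}\big(\hat y_p-\eta\nabla_xh(\hat y_p,u_p,\hat z_p)\big).$$
The first is owner 1's true state. The second, as a function of $G$, depends neither on $I$ nor on the first user. Let
$$\Delta_p=y_p-\hat y_p,\qquad(a_p,d_p)=\nabla h(y_p,u_p,z_p)-\nabla h(\hat y_p,u_p,z_p),$$
where $a_p$ is the $x$-component and $d_p$ is the $u$-component.

**Lemma 3.3 (Energy bound).** *With probability at least $1-\delta/20$ over $I$, every transcript satisfies*
$$\sum_p\|d_p\|^2\le220\,NL^2\Gamma^2/r^2.$$

*Proof.* Since $\|d_p\|\le2L$, the sum is at most $8NL^2$. This settles class (IV) and the cap $r$ in the other classes.

Let $W_p=\sum_{s<p}(1-\eta\lambda/2)^{p-1-s}I_s$ and $K=\sum_pI_p$. The weights in $W_p$ lie in $[0,1]$ and sum to at most $2M$. Hence $\mathbb Ee^{W_p}\le e^{2(e-1)M/r}$, and $\Pr[W_p>5M/r]\le e^{-M/r}$. Similarly $\Pr[K>5N/r]\le e^{-N/r}$. By a union bound we may assume that $K\le5N/r$ and all $W_p\le5M/r$.

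Projections are non-expansive, and $z_p=\hat z_p$ unless $I_p=1$. Therefore
$$\|\Delta_{p+1}\|\le\|\Delta_p-\eta a_p\|+2\eta LI_p.\tag{1}$$
Smoothness gives $\|(a_p,d_p)\|\le H\|\Delta_p\|$.

*Class (III).* By (1), $\|\Delta_p\|\le2\eta LK(1+\eta H)^{2N}$. So $\|d_p\|\le10L\tau e^{2\tau}/r\le10Le^{3\tau}/r$.

*Class (II).* Co-coercivity in $x$, the condition $\eta H\le1$ and strong convexity give
$$\|\Delta_p-\eta a_p\|^2\le\|\Delta_p\|^2-\eta\langle a_p,\Delta_p\rangle\le(1-\eta\lambda)\|\Delta_p\|^2.\tag{2}$$
Hence $\|\Delta_p\|\le2\eta LW_p\le10\eta LM/r$, and $\|d_p\|\le10L\tau/r$. In both classes, summing over at most $2N$ steps gives the claim.

*Class (I).* The two evaluation points have the same $u$-coordinate, so joint co-coercivity gives
$$\|a_p\|^2+\|d_p\|^2\le H\langle a_p,\Delta_p\rangle.$$
Square (1), and use (2), $\|\Delta_p\|\le10\eta LM/r$ and $M\ge r$. This yields
$$\|\Delta_{p+1}\|^2\le\|\Delta_p\|^2-\frac\eta H\|d_p\|^2+44\eta^2L^2\frac MrI_p.$$
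Telescoping from $\Delta_1=0$ gives $\sum_p\|d_p\|^2\le44L^2\tau K/r\le220NL^2\tau/r^2$. ∎

**Proof of Theorem 3.1(a).** Consider three laws of $G$ that differ only in the gradient used at local steps:
$$P:\ \nabla_uh(y_p,u_p,z_p),\qquad\tilde P:\ \nabla_uh(\hat y_p,u_p,z_p),\qquad Q:\ \nabla_uh(\hat y_p,u_p,\hat z_p).$$
Here $P$ is the true law, and $Q$ is the same for $\mathcal S$ and $\mathcal S'$. Put $\varepsilon'=\varepsilon/40$, $\delta'=\delta/20$ and $\alpha=1+\lceil2\log(1/\delta')/\varepsilon'\rceil=O(\Lambda/\varepsilon)$.

Condition on any $I$ satisfying Lemma 3.3. Lemma 2.2(a) gives
$$\mathsf D_\alpha(P,\tilde P)\le\frac{110\,\alpha NL^2\Gamma^2}{r^2\sigma^2}\le\frac{\varepsilon'}2$$
for large $C$. Averaging over $I$, we obtain $P\approx_{\varepsilon',2\delta'}\tilde P$.

Under $\tilde P$, the bit $I_p$ appears only in the conditional density of $G_{t_p}$. Averaging over $I$ therefore gives the mixtures of Lemma 2.2(b), with $q=1/r$ and $\theta=2L/\sigma$. The condition $4\alpha\theta^2\le1$ holds because $N\ge r^2$ and $C$ is large. Thus
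$$\mathsf D_\alpha(\tilde P,Q)\le\frac{128\,\alpha NL^2}{r^2\sigma^2}\le\frac{\varepsilon'}2,$$
and $\tilde P\approx_{\varepsilon',\delta'}Q$.

The same two comparisons hold for $\mathcal S'$. Chaining all four gives parameters $(4\varepsilon',6e^{3\varepsilon'}\delta')$. Removing the initial conditioning adds at most $e^{-N/3}\le\delta'$, and the total is within $(\varepsilon,\delta)$. ∎

### 3.2 Matching Lower Bounds

Our hard instances have $\mathcal X=[0,y_{\max}]$ and $\mathcal U=[-w,w]$, with $w$ small, and start at the origin. There are three kinds of records, with losses
$$h_0=\tfrac12A_{xx}x^2+A_{xu}xu+\tfrac12A_{uu}u^2,\qquad h_1=h_0+e_xx+e_uu,\qquad h_2=\tfrac\beta2(x-u-\sqrt2\,w)^2.$$
In $\mathcal S'$, all records of owner 1 have loss $h_0$. In $\mathcal S$, the first user's records have loss $h_1$ instead. All other owners hold only $h_2$. We always arrange that
$$|A_{xx}|y_{\max}\le\tfrac L4,\qquad|A_{xu}|y_{\max}\le\tfrac L4,\qquad\|(e_x,e_u)\|=\tfrac L2,\qquad\beta y_{\max}\le\tfrac L2,\tag{3}$$
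and that $\rho=1-\eta\beta\in(0,1)$ is transcendental. By (3), all gradients have norm at most $L$ once $w$ is small enough.

**Lemma 3.4 (Other owners record the run).** *Let $3w\le y_{\max}$ and $j\ne1$. On runs with all $u^t\in\{-w,0,w\}$, the number $\bar x_j$ determines all times $t\le T-2$ with $j_t=j$, and the value of $u^t$ at those times.*

*Proof.* Call these times $\theta_1<\dots<\theta_K$. Put $\theta_{K+1}=T-1$, $\omega_i=\theta_{i+1}-\theta_i\ge1$ and $s_i=u^{\theta_i}/w$.

Update $i$ is $x\mapsto\rho x+(1-\rho)w(s_i+\sqrt2)$. It stays in $[0,3w]$, so the projection is inactive. The result of update $i$ appears $\omega_i$ times in the average. Hence
$$\frac{T\bar x_j}{(1-\rho)w}=\sum_{d=0}^{K-1}\rho^d\sum_{i=1}^{K-d}\omega_{i+d}(s_i+\sqrt2).$$
The coefficients lie in $\mathbb Z[\sqrt2]$ and $\rho$ is transcendental, so $\bar x_j$ determines them all.

The $\sqrt2$-part of coefficient $d$ is $T-1-\theta_{d+1}>0$, which gives $K$ and the times. The rational parts for $d=K-1,\dots,0$ then give $s_1,\dots,s_K$ in turn, because they form a triangular system with diagonal $\omega_K\neq0$. ∎

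As $w\to0$, each local step releases one bit. Define the limiting process by $y_1=0$ and
$$y_{p+1}=\Pi_{[0,y_{\max}]}\big((1-\eta A_{xx})y_p-\eta e_xI_p\big),\qquad g_p=A_{xu}y_p+e_uI_p.\tag{4}$$
Given $I$, let $Y_p\sim\mathrm{Ber}(\Phi(g_p/\sigma))$ independently, where $\Phi$ is the standard normal distribution function. Let $Y_p'$ be independent fair bits, and put $J=2\lfloor N/32\rfloor$.

**Lemma 3.5 (Reduction to coins).** *Let $N$ exceed an absolute constant. There is a random set $\mathcal J$ of integers in $(N/4,N/2]$, independent of $(I,Y,Y')$, that has size $J$ with probability $1-e^{-\Omega(N)}$ and is otherwise empty. If Algorithm 1 is $(\varepsilon,\delta)$ joint-DP for all small $w$, then*
$$\sum_{p\in\mathcal J}Y_p\approx_{\varepsilon,\delta}\sum_{p\in\mathcal J}Y'_p.$$

*Proof.* Extend the algorithm's randomness to all $t\ge0$. Call local step $p$ *exposed* if $t_p\le T-3$ and $j_{t_p+1}\ne1$. Let $\mathcal J$ consist of the first $J$ exposed steps in $(N/4,N/2]$, if there are that many.

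The events $j_{t_p+1}\ne1$ are independent and have probability at least $1/2$. The number of local steps up to time $T-3$ is $\mathrm{Bin}(T-2,1/n)$. Chernoff bounds now give the claimed probability. The set $\mathcal J$ depends only on the schedule, which is independent of $(I_p,b_{t_p})_p$.

Use the same randomness for every $w$ and let $w\to0$. By induction, owner 1's state on $\mathcal S$ converges to $y_p$, and its $u$-gradient converges to $g_p$. The other owners' $u$-gradients are $O(w)$. So each $G_t$ has a limit, which is almost surely nonzero.

Almost surely, then, $u^{t+1}=-w\,\mathrm{sgn}(\lim G_t)$ for all $t<T$ once $w$ is small enough. Lemma 3.4 recovers from $(\bar x_j)_{j\ne1}$ both $\mathcal J$ and the bits $\mathbf 1[g_p+b_{t_p}>0]$ for $p\in\mathcal J$. These bits have the law of $Y_p$. On $\mathcal S'$ the same holds with $g_p=0$.

Each sum is thus the limit of the same sequence of functions of $\mathcal A_{-1}$. The privacy inequalities pass to the limit. ∎

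**Lemma 3.6 (Testing coins).** *Let $\varepsilon,\delta$ be as in Theorem 3.1, and let $J$ be even with $J/\Lambda$ above an absolute constant. There are $\gamma\le1/4$ with $\gamma=O(\varepsilon/\sqrt{J\Lambda})$, and $z>0$, such that*
$$\Pr[\mathrm{Bin}(J,\tfrac12+\gamma)\ge z]>e^\varepsilon\Pr[\mathrm{Bin}(J,\tfrac12)\ge z]+3\delta.$$

*Proof.* If $\Lambda<10^4$, then $\varepsilon\ge\sqrt\delta$ is bounded below by an absolute constant. Take $\gamma=5/\sqrt J$ and $z=J(1+\gamma)/2$. By Hoeffding's inequality, both errors of the test are at most $e^{-12.5}$, which suffices.

Otherwise take $s=\lfloor\sqrt{J\Lambda}/8\rfloor$, $z=J/2+s$ and $\gamma=\varepsilon/s$. For even $J$ and integers $0\le s\le J/8$, [18, Proposition 7.3.2] states that
$$\pi_0:=\Pr[\mathrm{Bin}(J,\tfrac12)\ge J/2+s]\ge\tfrac1{15}e^{-16s^2/J}.$$
So $\pi_0\ge\delta^{1/4}/15$. On this tail the likelihood ratio is at least
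$$(1-4\gamma^2)^{J/2}\Big(\frac{1+2\gamma}{1-2\gamma}\Big)^s\ge e^{4\gamma s-4J\gamma^2}\ge e^{2\varepsilon},$$
since $4J\gamma^2\le1024\varepsilon^2/\Lambda\le2\varepsilon$. Finally, $(e^{2\varepsilon}-e^\varepsilon)\pi_0\ge\varepsilon\pi_0\ge\delta^{3/4}/15>3\delta$. ∎

**Proof of Theorem 3.1(b).** Take $\gamma=O(\varepsilon/\sqrt{N\Lambda})$ from Lemma 3.6. The set $\mathcal J$ is empty with probability at most $\delta$. By Lemmas 3.5 and 3.6, it suffices that, outside an event of probability $\delta$, the bits $Y_p$ with $N/4<p\le N/2$ dominate independent $\mathrm{Ber}(\frac12+\gamma)$ bits. We use
$$\Phi(v)-\tfrac12\ge\tfrac13\min\{1,v\}\qquad(v\ge0).\tag{5}$$
In every case we choose $\beta$ slightly above $\lambda$. Then $h_2$ lies in the class, and the last condition of (3) follows from the first, since $\lambda\le|A_{xx}|$ below.

*Classes (I)–(III) with $\tau<4$.* Here $\Gamma=O(1)$. Take $A_{xx}=\lambda$, $A_{xu}=A_{uu}=0$, $(e_x,e_u)=(0,L/2)$ and $y_{\max}$ small. The $Y_p$ are i.i.d. with bias at least $\frac1{3r}\min\{1,L/(2\sigma)\}$. This is at least $\gamma$ because $N\ge Cr^2$ and $\sigma\le c\sqrt n\,\Gamma\sigma_0$.

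*Classes (I)–(III) with $\tau\ge4$.* Take $(e_x,e_u)=(-L/2,0)$, $y_{\max}=L/(4A_{xu})$ and the following coefficients.

| Class | $A_{xx}$ | $A_{xu}$ | $A_{uu}$ |
|---|---|---|---|
| (I) | $H/\tau$ | $H/(2\sqrt\tau)$ | $H/4$ |
| (II) | $H/\tau$ | $H/2$ | $0$ |
| (III) | $-H/4$ | $H/2$ | $0$ |

Each Hessian has norm at most $H$, and the first is positive semidefinite. Also $H/\tau=1/(\eta M)\ge\lambda$, so each loss lies in its class. Since $|A_{xx}|\le A_{xu}$, condition (3) holds.

By Chernoff and union bounds, with probability at least $1-\delta$, every window of $\lfloor M/8\rfloor$ consecutive local steps among the first $N$ contains at least $M/(32r)$ hits. Assume this event.

In classes (I) and (II), we have $1-\eta A_{xx}=1-1/M$. By induction on (4), after $i$ steps of a window containing $K$ hits so far, the state is at least $(1-1/M)^i\min\{y_{\max},\eta LK/2\}$. So for $N/4<p\le N/2$,
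$$y_p\ge\frac78\min\Big\{y_{\max},\frac{\eta LM}{64r}\Big\},\qquad g_p=\Omega\Big(\frac Lr\min\Big\{r,\frac{A_{xu}\tau}H\Big\}\Big)=\Omega\Big(\frac{L\Gamma}r\Big).$$

In class (III), we have $M=N$ and $y_p$ is non-decreasing. It reaches $\min\{y_{\max},\eta LN/(64r)\}$ after the first window. In each of the next $N/10$ steps it grows by a factor $1+\eta H/4\ge e^{\eta H/5}$, until it reaches $y_{\max}$. So for $p>N/4$ we again have
$$g_p=\Omega\Big(\frac Lr\min\{r,\tau e^{\tau/50}\}\Big)=\Omega\Big(\frac{L\Gamma}r\Big).$$

In all three classes, $g_p/\sigma=\Omega(\varepsilon/(c\sqrt{N\Lambda}))\ge3\gamma$ for small $c$. Now (5) gives the required bias.

*Class (IV).* Apply the result for class (I) with $\lambda=0$ and $H=1/\eta$. Then $\tau=N\ge r^2$, so $\Gamma=r$. ∎

### 3.3 Excess Population Loss

**Proof of Theorem 3.2.** Let $C_0$ be a large absolute constant. Long runs need too much noise, and short runs see too few records.

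*Long runs: $N\ge C_0\log r$.* Use the instance of Section 3.2 with $\beta$ small, $(e_x,e_u)=(-L/2,0)$, and
$$y_{\max}=\min\{D_{\mathcal X},\eta L/2\},\quad A_{xx}=\frac1{2\eta T},\quad A_{xu}=\frac L{4y_{\max}},\quad A_{uu}=\frac{A_{xu}^2}{A_{xx}}.$$
It is jointly convex and satisfies (3). To obtain the prescribed dimensions and diameters, take the product of each domain with a box in coordinates that the loss ignores.

If $I_1=1$, then $y_2=y_{\max}$, and $g_p\ge L/8$ for $2\le p\le T$. Put $\gamma=\frac13\min\{1,L/(8\sigma)\}$. With probability at least $1/(2r)$, we have $I_1=1$ and $|\mathcal J|=J$. By (5) and Hoeffding's inequality,
$$\Pr\Big[\sum_{\mathcal J}Y_p\ge\tfrac{J(1+\gamma)}2\Big]\ge\frac{1-e^{-J\gamma^2/2}}{2r},\qquad
\Pr\Big[\sum_{\mathcal J}Y'_p\ge\tfrac{J(1+\gamma)}2\Big]\le e^{-J\gamma^2/2}.$$
Since $\varepsilon\le10$ and $\delta\le1/(8r)$, Lemma 3.5 forces $J\gamma^2=O(\log r)$. For large $C_0$ this excludes $\gamma=1/3$. Hence
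$$\sigma=\Omega\big(L\sqrt{N/\log r}\big).\tag{6}$$

Now let $\mathcal U$ be the centered cube of diameter $D_{\mathcal U}$, and let $h=-\langle z,u\rangle$. Let every $\mathcal P_j$ be the point mass at $z=L\nu\zeta/\sqrt\ell$, where $\zeta$ is uniform in $\{\pm1\}^\ell$ and $\nu=\min\{1,\sigma\sqrt\ell/(L\sqrt T)\}$.

The output $\bar u$ is a function of $T$ independent $\mathcal N(-z,\sigma^2I)$ vectors. So $\Pr[\zeta_i\bar u_i\le0]\ge\Phi(-1)$ for each $i$. Each such coordinate contributes at least $L\nu D_{\mathcal U}/(2\ell)$ to the excess loss. For some $\zeta$, the expected excess loss is therefore $\Omega(L\nu D_{\mathcal U})$, and (6) gives the claim.

*Short runs: $N<C_0\log r$.* Let $\mathcal X$ be a centered segment of length $D_{\mathcal X}$, and let $h=-Lzx$ with $z\in\{\pm1\}$. Give $\mathcal P_j$ mean $\zeta_j\nu$, where the $\zeta_j$ are independent uniform signs and $\nu=1/(4\sqrt{N+1})$.

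The output $\bar x_j$ depends on the data only through the records that owner $j$ samples. With probability at least $1/2$ there are at most $2N$ of them. Their laws under the two signs then have KL divergence at most $8N\nu^2\le1/2$. By Pinsker's inequality, $\Pr[\zeta_j\bar x_j\le0]\ge1/8$. For some choice of signs, the expected excess loss is thus $\Omega(L\nu D_{\mathcal X})=\Omega(LD_{\mathcal X}/\sqrt{\log r})$.

In both cases all owners have a common optimal $u^*$. ∎

### 3.4 Discussions

**Smoothness restores consistency.** The utility analysis in [1, Section 3.1.1] does not use privacy. For jointly convex losses, $T\ge m^2n^2$ and $R^2=nD_{\mathcal X}^2+D_{\mathcal U}^2$, it bounds the expected excess loss by
$$O\Big(\frac{R^2}{\eta T}+\frac{\eta TL^2}{mn}+\eta\ell\sigma^2\Big).$$
In class (I) with $\lambda=0$, Theorem 3.1 permits $\sigma^2=O((n+H\eta T)\sigma_0^2)$. Optimizing the product $\eta T$, with $T$ large, gives the second row below. Here $\kappa=\sqrt{\ell\Lambda}/(\varepsilon mn)$ and $r=m$.

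| Algorithm 1 at record level | Excess population loss |
|---|---|
| Claimed in [1] | $O\big(RL/\sqrt{mn}+RL\kappa\big)$ |
| Smooth jointly convex losses, corrected noise | $O\big(RL/\sqrt{mn}+\sqrt n\,RL\kappa+(HR^4L^2\kappa^2)^{1/3}\big)$ |
| Non-smooth convex losses, every private tuning | $\Omega\big(L\min\{D_{\mathcal X},D_{\mathcal U}\}\min\{1,\sqrt{\ell/n}\}/\sqrt{\log m}\big)$ |

**Which parameters to personalize.** The experiments of [1] compare choices of personalized layers by accuracy. Theorem 3.1 shows that the choice also affects the worst-case privacy guarantee. In a smooth network with a convex output loss, a personalized last layer falls in class (II). A personalized earlier layer is in general covered only by class (III).

**Scope.** Our lower bounds concern Algorithm 1 with a noise level that does not depend on the shape of the domain. They do not rule out other algorithms attaining the rate stated in [1]. The matching instances use a domain that is thin in one direction. Lemma 3.4 also uses exact arithmetic, although the lemma is unnecessary when iterates are broadcast and owners know when they are sampled.

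## 4 A Concrete Attack

The following attack uses only $\bar u$, and needs neither a thin domain nor Lemma 3.4. Fix $n$, and take $L=1$, $\mathcal X=\mathcal U=[-1,1]$, $r=m$ and $T=m^2n^2$. For fixed $(\varepsilon,\delta)$, the tuning of [1] has $\sigma=\sqrt\Lambda/\varepsilon$ and $\eta=\Theta(m^{-3/2})$.

Start at the origin. Give the other owners zero loss, and give owner 1 records $z\in\{0,1\}$ with loss
$$h(x,u,z)=\tfrac12|u-ax|-\tfrac12zx,\qquad a=m^{-1/3}.$$
This loss is convex, and it is 1-Lipschitz for $m\ge8$. One record equals 1 in $\mathcal S$, and none does in $\mathcal S'$.

**Proposition 4.1.** *Let $\sigma\le m^{1/4}$ and $\eta=O(m^{-3/2})$. As $m\to\infty$, the ratio $\bar u/(\eta m^{2/3})$ converges in probability to $n/4$ on $\mathcal S$ and to $0$ on $\mathcal S'$.*

*Proof.* First ignore the projections. Put $v^t=u^t-ax_1^t$ and $q^t=x_1^t+au^t$, so that $(1+a^2)u^t=v^t+aq^t$. The absolute-value term does not move $q^t$. If $K_t$ counts the draws of $z=1$ before time $t$, then
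$$q^t=\frac\eta2K_t-a\eta\sum_{s<t}b_s.$$
The noise that should hide $K_t$ has been multiplied by $a$. The time average of this noise term has standard deviation at most $a\eta\sigma\sqrt T=O(\eta m^{11/12})$. On $\mathcal S$, the time average of $K_t$ has mean $(T-1)/(2mn)$ and standard deviation at most $\sqrt{mn}$. So $\bar q/(\eta m)$ tends in probability to $n/4$ on $\mathcal S$ and to $0$ on $\mathcal S'$.

The other variable satisfies
$$v^{t+1}=v^t-\frac\eta2\mathbf 1[j_t=1]\big((1+a^2)\,\mathrm{sgn}(v^t)+az\big)-\eta b_t.$$
Since $a\le1/2$,
$$\mathbb E[(v^{t+1})^2\mid\text{past}]\le(v^t)^2-\frac\eta{2n}|v^t|+\eta^2(1+\sigma^2).$$
Summing over $t$ gives $\mathbb E|\bar v|\le2n\eta(1+\sigma^2)=o(\eta m^{2/3})$. This proves both limits without projections.

The same inequality shows that $(v^t)^2+(T-t)\eta^2(1+\sigma^2)$ is a non-negative supermartingale with initial value $O(m^{-1/2})$. Hence $\max_t|v^t|\to0$ in probability. Also $\max_t|q^t|\to0$, by Markov's inequality for $K_T$ and Kolmogorov's inequality for the noise. So with probability tending to one, no projection is ever active. ∎

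Thus the privacy claim of [1] fails for large $m$, even if the noise is increased by a factor of order $m^{1/4}$.

## 5 Conclusion

Noiseless personalized parameters retain a user's influence and pass it to the shared model. We have determined the noise needed to hide this influence, up to constant factors for three classes of losses and up to a constant in the exponent for the fourth. Two questions remain open: the tight noise level against an observer who sees only the shared model, and the tight level when $\mathcal U$ is a fixed ball.

## Appendix A: Full-Batch Training

Let $F_j$ be owner $j$'s average empirical loss. Suppose that in each round every owner sets $x_j^{t+1}=\Pi_{\mathcal X}(x_j^t-\eta\nabla_xF_j(x_j^t,u^t))$. The server publishes
$$G_t=\frac1n\sum_j\nabla_uF_j(x_j^t,u^t)+b_t$$
and updates $u$ as before. We allow unbounded closed convex domains, and weaken the Lipschitz assumption to $\|\nabla h(x,u,z)-\nabla h(x,u,z')\|\le2L$.

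**Theorem A.1 (Exact constants).** *Let $0<\lambda\le H$ and $\eta H\le1$. Put $\Gamma_*=\sqrt{H/\lambda}$ in class (I) and $\Gamma_*=H/\lambda$ in class (II). For every $T$, the transcripts on neighboring datasets satisfy*
$$\mathsf D_\alpha\le\Gamma_*^2\cdot\frac{2\alpha L^2T}{r^2n^2\sigma^2}.$$
*In each class there is a quadratic instance on $\mathcal X=\mathcal U=\mathbb R$ for which the ratio of the two sides tends to 1 as $T\to\infty$.*

Without personalized parameters, the standard bound is the same expression with $\Gamma_*=1$.

*Proof.* Fix a transcript. Let $x_t,x_t'$ be the affected owner's states under its two empirical losses $F,F'$, and put $\Delta_t=x_t-x_t'$. Write the gradient difference as $(g_t,d_t)=v_t+e_t$, where
$$v_t=\nabla F(x_t,u^t)-\nabla F(x_t',u^t),\qquad e_t=\nabla F(x_t',u^t)-\nabla F'(x_t',u^t).$$
Then $\|e_t\|\le2L/r$ and $\|\Delta_{t+1}\|\le\|\Delta_t-\eta g_t\|$. The two conditional means of $G_t$ differ by $d_t/n$. By Lemma 2.2(a), it suffices to show that $\sum_t\|d_t\|^2\le\Gamma_*^2\sum_t\|e_t\|^2$.

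*Class (I).* Joint co-coercivity and strong convexity in $x$ give
$$\|v_t-H(\Delta_t,0)\|^2\le(1-\lambda/H)H^2\|\Delta_t\|^2.$$
Using $\eta H\le1$, then the triangle and Cauchy–Schwarz inequalities,
$$\begin{aligned}
\|d_t\|^2+\frac H\eta\big(\|\Delta_{t+1}\|^2-\|\Delta_t\|^2\big)&\le\|v_t+e_t-H(\Delta_t,0)\|^2-H^2\|\Delta_t\|^2\\
&\le\big(\sqrt{1-\lambda/H}\;H\|\Delta_t\|+\|e_t\|\big)^2-H^2\|\Delta_t\|^2\\
&\le\frac H\lambda\|e_t\|^2.
\end{aligned}$$
Now telescope from $\Delta_0=0$.

*Class (II).* Use superscripts for the $x$- and $u$-components. We have $\|v_t\|\le H\|\Delta_t\|$ and $\|v_t^x\|\ge\lambda\|\Delta_t\|$, so $\|v_t^u\|\le\sqrt{H^2-\lambda^2}\,\|\Delta_t\|$. A gradient step in $x$ contracts by the factor $1-\eta\lambda$, so
$$\|\Delta_{t+1}\|\le(1-\eta\lambda)\|\Delta_t\|+\eta\|e_t^x\|.$$
Write $\|\cdot\|_2$ for the Euclidean norm of a whole sequence. Young's convolution inequality gives $\|\Delta\|_2\le\|e^x\|_2/\lambda$. Therefore
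$$\|d\|_2\le\|e^u\|_2+\sqrt{H^2/\lambda^2-1}\,\|e^x\|_2\le\frac H\lambda\|e\|_2.$$

*Tightness.* Take
$$h=\tfrac12\lambda x^2+Bxu+\tfrac12B'u^2+\langle z,(x,u)\rangle,\qquad\|z\|\le L.$$
In class (I), let $B^2=\lambda(H-\lambda)$ and $B'=H-\lambda$, so the Hessian has eigenvalues $0$ and $H$. In class (II), let $B^2=H^2-\lambda^2$ and $B'=-\lambda$, so it has eigenvalues $\pm H$.

Let the differing user's records all equal $L(-B,\lambda)/\sqrt{B^2+\lambda^2}$ in one dataset, and its negative in the other. Then $e_t=e$ is constant and $\Delta_t\to-e^x/\lambda$, regardless of the transcript. Hence $d_t=B\Delta_t+e^u$ is deterministic, and
$$d_t\to\frac{2L}r\cdot\frac{\sqrt{B^2+\lambda^2}}\lambda=\frac{2L}r\,\Gamma_*.$$
The equality case of Lemma 2.2(a) completes the proof. ∎
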